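# Lifted Inference in Polylogarithmic Time: A Dichotomy for Well-Typed Liftable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A liftable first-order decomposition tree (FO-dtree) guarantees inference in time polynomial in the domain size $n$. Since $n$ takes only $\log n$ bits to write, this bound is exponential in the length of the input. We study when it can be made polynomial. Fix a model structure with a liftable FO-dtree, and take the domain sizes and nonnegative rational potentials as input. We give a syntactic condition under which the log-partition function can be computed to $k$ binary places in time polynomial in $k$, $\log n$ and the length of the potentials. The condition holds whenever no parfactor has two logical variables of the same domain, whatever the depth or lifted width of the tree. It also holds for all two-variable models. Under a typing assumption the condition is exact unless P = NP: when it fails, approximating the partition function within a constant factor is NP-hard for suitable ranges of the random variables.

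## 1 Introduction

Lifted inference was introduced to reason about a population without treating its members one by one [16]. It has two basic tools. *Isomorphic decomposition* solves one of many identical subproblems and raises the answer to a power. *Counting* sums over histograms of interchangeable random variables [14]. Taghipour, Davis and Blockeel [17] organized both tools in FO-dtrees, and bounded the cost of inference on a liftable tree by

$$O\big(n_T\cdot\log n\cdot\exp(w_g)\cdot n_\#^{\,w_\#r_\#}\big).\tag{1}$$

Here $n$ and $n_\#$ are domain sizes, $(w_g,w_\#)$ is the lifted width, and $n_T$ and $r_\#$ do not depend on the domain sizes. Decomposition thus costs $\log n$, while counting costs a power of $n$.

Polynomial time in $n$ has remained the standard of tractability [18]. Later work extended it to richer logics [2, 11], reduced the exponent [19], and proved hardness for unrestricted models [2, 8]. Logarithmic time is known for certain aggregation operators [10]. Gaussian approximations can avoid the dependence on $n$, but their accuracy cannot be prescribed [4]. We know of no published method that computes general nested counting sums to arbitrary precision in polylogarithmic time.

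This paper makes three contributions, all for fixed structures with liftable FO-dtrees and nonnegative potentials. First, we evaluate counting operations nested to any fixed depth in polylogarithmic time, provided that no parfactor with three or more logical variables repeats a domain. There is no assumption on the strength of the interactions. Second, we extend the algorithm to structures in which every repetition of a domain is *shielded*, a syntactic property. Third, we prove that every other well-typed structure is NP-hard for suitable ranges.

The main new tool is an extension of count-dependent factors to *real-valued* histograms that survives both lifting operations. Several other ideas are borrowed. The absence of repeated domains is known to simplify MAP inference [15]. Hiary [7] used Poisson summation to evaluate quadratic exponential sums in polylogarithmic time. Our integration routine is an algorithmic form of the Yomdin-style parametrization of Binyamini, Novikov and Zak [3]; see [12] for high-precision volumes of a fixed semialgebraic set. The use of quadratic congruences [13] to prove hardness in fixed dimension follows [6].

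## 2 Background

We write *logvar* for logical variable and *randvar* for random variable.

### 2.1 Models and inference

A *structure* consists of domains, predicates with a domain for each argument, and parfactors. A parfactor is a list of atoms, and every predicate occurs in one. We assume the usual normal form. There are no constants, the arguments of an atom are distinct logvars, and distinct logvars of a parfactor denote distinct objects.

Each predicate has a finite *range*, and each ground atom is a randvar with that range. Each parfactor has a *potential*, a table indexed by the values of its atoms. The partition function $Z$ is the sum, over all assignments to the randvars, of the product of the potentials of all groundings of all parfactors.

**The inference problem.** The structure and ranges are fixed. The input consists of the domain sizes in binary, nonnegative rational potentials, and an integer $k$ in unary. The task is to report that $Z=0$ or to compute $\ln Z$ within $2^{-k}$. Some rounding is unavoidable, since $Z$ can have exponentially many digits. We write $n$ for the largest domain size.

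An algorithm for this problem also gives the marginals of ground factors within $2^{-k}$. Suppose a parfactor has $m$ groundings, each of which takes a certain configuration with probability $p$. Multiplying that table entry by $1+\delta$ changes $\ln Z$ by $\delta mp+O(\delta^2m^2)$, and $\delta$ may be exponentially small.

### 2.2 FO-dtrees

An FO-dtree [17] has parfactors at its leaves and two kinds of inner nodes. An ordinary node partitions the parfactors below it. A *DPG node* introduces representatives for some logvars, and stands for one copy of its subtree for each choice of objects. The *cluster* of an inner node contains the atoms that a child subtree shares with the rest of the ground model. The tree is *liftable* if each atom in the cluster of a node has at most one argument not introduced above that node. Throughout, "above" is strict.

We use one consequence of liftability. Keep one leaf per parfactor, and stretch each DPG node into a path that introduces one logvar at a time. The logvars of each leaf are then those introduced on its path, and the following holds.

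> **(★)** Let $T'$ be a child of $T$, and let $A$ be an atom in the subtree of $T'$ whose predicate repeats no domain. Suppose that this predicate also occurs outside that subtree, or that $A$ lacks a logvar introduced above $T'$. Then at most one argument of $A$ is not introduced above $T$.

Indeed, in both cases ground instances of $A$ are shared, so $A$ is in the cluster. We call a tree of this form satisfying (★) a *scheme*. Deleting leaves preserves (★). All our results hold for structures with a scheme.

## 3 Self-interactions

**Definition 1 (Self-interaction).** A parfactor is a *self-interaction on $X$* if it has at least two logvars of domain $X$. A parfactor that is not a self-interaction is *simple*. A structure is *plain* if each self-interaction has exactly two logvars.

**Definition 2 (Shielding).** The set $\mathrm{comp}(X)$ of *companions* of $X$ consists of the other domains that occur in every predicate in which $X$ occurs. If some predicate repeats $X$, we set $\mathrm{comp}(X)=\emptyset$. A self-interaction $\phi$ on $X$ is *shielded* if both of the following hold.

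- **(C1)** It has exactly $|\mathrm{comp}(X)|+2$ logvars: two of domain $X$ and one for each companion.
- **(C2)** Start from the predicates of $\phi$ that contain $X$. Move between predicates that share a parfactor, never entering one whose domains all lie in $\mathrm{comp}(X)$. Then every predicate reached contains all domains of $\mathrm{comp}(X)$.

Every self-interaction of a plain structure is shielded.

**Definition 3 (Well-typed structure).** A structure is *well-typed* if both of the following hold.

- **(W1)** Any two argument positions of the same domain are joined by a chain in which consecutive positions hold the same logvar in some parfactor.
- **(W2)** A domain that is repeated within a predicate also has a unary predicate.

Condition (W1) says that the domains are the binding classes of [9, 18], so that unrelated arguments have independent domain sizes. Only the hardness result uses well-typedness.

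**Example 1.** The structure
$$\phi_1(R(X,Y),S(X,U)),\quad \phi_2(R(X,Y),B(Y)),\quad \phi_3(A(X),B(Y),C(U)),\quad \phi_4(S(X,U),A(X))$$
over three domains is plain and has a liftable tree. Lifted elimination counts $A$, $B$ and $C$. Inside a representative $x$ it counts $R(x,Y)$ and $S(x,U)$. The inner sum depends on one outer histogram and is raised to powers given by another.

**Example 2.** Start with $\phi(R(U,X),R(U,X'))$ and add one of the following.

- (a) $\psi(R(U,X),A(U))$ and $\psi'(A(U),A(U'))$. Both self-interactions are shielded.
- (b) $\psi(R(U,X),B(X))$. Now $X$ has no companion, and (C1) fails.
- (c) $\psi(R(U,X),B(Y))$, where $Y$ is a third domain. Here (C1) holds and (C2) fails.

All three structures are well-typed and have liftable trees.

## 4 Counting without enumeration

**Theorem 1.** *For every fixed plain structure with a liftable FO-dtree, and all fixed ranges, the inference problem has a deterministic polynomial-time algorithm. This remains true if the potentials of simple parfactors are given by their logarithms, in $\mathbb Q\cup\{-\infty\}$.*

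*Proof sketch.* In a fixed dimension, integrals of semialgebraic functions can be computed to high precision in polynomial time. We therefore replace sums over histograms by integrals.

Under simple parfactors, the objects of one domain are independent once all randvars not involving that domain are fixed. Each intermediate factor is thus a positive sum of exponentials in the histogram of any one domain. For such functions a counting sum can be replaced by an integral with exponentially small relative error.

The difficulty is that after one histogram becomes real, DPG nodes raise factors to non-integer powers. This destroys the exponential form in the other domains. We show that every sufficiently large real power of a positive sum of exponentials is exponentially close to another such sum (Lemma 3). The replacement can then be carried through the whole tree. Two-logvar self-interactions affect only the outermost sum, where they add polynomially many Fourier modes. The full proof is in Appendices A and B.

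## 5 Complexity of lifted inference with binary domain sizes

**Theorem 2.** *Let $G$ be a structure with a liftable FO-dtree.*

*(a) If all self-interactions of $G$ are shielded, then the inference problem is solvable in polynomial time for all fixed ranges.*

*(b) If $G$ is well-typed and has an unshielded self-interaction, then there are fixed ranges for which computing $\ln Z$ within $1$ is NP-hard.*

*Proof sketch.* A shielded self-interaction lies in a submodel that, for each choice of companion objects, meets the rest of the model in boundedly many randvars. Theorem 1 turns that submodel into a simple parfactor, and repeating this proves (a).

For (b), we encode a quadratic congruence in the third- and fourth-order Taylor terms of the logarithm of a multinomial coefficient. These terms are tiny, but an unshielded self-interaction can amplify them. If (C1) fails, it can force one count to be a large multiple of another. If (C2) fails, it can force many copies of a histogram to agree. The full proof is in Appendices C and D.

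**Comparison to lifted width.** Part (a) replaces $n_\#^{w_\#r_\#}$ in (1) by a polynomial in $\log n$, $k$ and the length of the potentials. Part (b) shows that such a replacement is impossible in general unless P = NP, even for the small trees of Example 2(b) and 2(c). Large lifted width is no obstacle to polylogarithmic time, and small lifted width does not guarantee it.

## 6 Conclusion

For well-typed structures with liftable FO-dtrees, shielding characterizes polylogarithmic inference for all ranges and nonnegative potentials, unless P = NP. The degree of our polynomial depends on the structure and ranges and is very large, so we do not claim a practical algorithm. The hardness result takes the potentials as input and allows zero entries. We have not classified fixed potentials, structures that are not well-typed, or structures without a liftable tree.

# Appendix

We write poly for a quantity bounded by a polynomial in the input length. The polynomial and all $O(\cdot)$ constants may depend on the structure and ranges. All dimensions are fixed, and we may assume $n\ge2$. We use a working precision $K\le\mathrm{poly}$ and put $\varepsilon=2^{-K}$. We write $a\approx b$ if $|\ln a-\ln b|=O(\varepsilon)$.

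## A Integrating semialgebraic functions

Call a set *tame* if a quantifier-free description of it, by sign conditions on densely written integer polynomials, can be computed in polynomial time. A function is tame if its graph is. It is *bounded* if its absolute value is at most $2^{\mathrm{poly}}$.

We use the following fact [5; 1, Ch. 11]: for a fixed number of real variables, quantifier elimination and cylindrical algebraic decomposition, with formulas for the cells, take polynomial time. Tame functions are therefore closed under a fixed number of compositions and suprema, and under polynomially many case distinctions. By Taylor expansion on dyadic intervals, the following functions are within $\varepsilon$ of tame ones:

- $\ln t$ on $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$;
- $\ln\Gamma(1+t)$ on $[0,2^{\mathrm{poly}}]$;
- $e^t$ on $(-\infty,1]$.

A sum of polynomially many tame functions can have exponential algebraic degree, so sums and integrals need an argument.

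**Lemma 1.** *Let $g_j:[0,1]^d\times[0,1]\to\mathbb R$ be polynomially many bounded tame functions. There are $r\le\mathrm{poly}$ and polynomially many tame functions $0\le a_i\le b_i\le1$ with the following property. For each $x$, the intervals $(a_i(x),b_i(x))$ are disjoint and have total length at least $1-\varepsilon$. On each nonempty one, every $g_j(x,\cdot)$ is within $\varepsilon$ of its interpolation polynomial at $r$ equally spaced interior nodes.*

*Proof.* Let $|g_j|\le B$ with $B\ge1$, and put $r=K+\lceil\log_2B\rceil$. Collect the polynomials $P(x,y,z)$ describing the graphs, and close this family under $\partial_z$. Each value $g_j(x,y)$ is a root of some nonzero $P(x,y,\cdot)$, since otherwise the description would also hold for nearby $z$. It is therefore a simple root of some member of the family.

The $l$-th $y$-derivative of a function defined implicitly by $P=0$ is $N_l/P_z^{2l-1}$, where $N_1=-P_y$ and
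$$N_{l+1}=P_z(P_z\partial_yN_l-P_y\partial_zN_l)-(2l-1)N_l(P_zP_{zy}-P_yP_{zz}).$$
So $N_{r+1}$ has polynomial size.

Call $y\in(0,1)$ *regular* for $x$ if, near $y$, each $g_j(x,\cdot)$ is continuous and every $P$ and $N_{r+1}$ has constant sign along its graph. Regularity is a tame condition, and each $x$ has finitely many irregular points. A cylindrical decomposition lists them in order as polynomially many tame functions of $x$. Add $0$ and $1$ to the list. In each gap of the list, $g=g_j(x,\cdot)$ is analytic and $g^{(r)}$ is monotone.

Let $y$ be at distance at least $\delta$ from both ends of its gap. Take $r$-th finite differences on each side of $y$, with step approaching $\delta/r$. The mean value theorem and monotonicity give $|g^{(r)}(y)|\le B(2r/\delta)^r$. On an interval of such points of length at most $\delta/12$, the interpolation error is at most $B(2e/12)^r\le\varepsilon$.

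Finally, partition $[\varepsilon/2,1-\varepsilon/2]$ into $O(K)$ rational intervals, each of length at most one twelfth of its distance from $\{0,1\}$. Map this partition affinely into each gap. ∎

**Lemma 2.** *(a) A sum of polynomially many bounded tame functions on $[0,1]^d$ is within $\varepsilon$ of a tame function outside a tame set of measure at most $\varepsilon$.*

*(b) The same holds for $\int_0^1g(x,y)\,dy$, if $g$ is bounded and tame.*

*(c) For bounded tame $g$ and an integer vector $m$ of polynomial length, $\int_{[0,1]^d}g(x)\cos(2\pi m\cdot x)\,dx$ can be computed within $\varepsilon$ in polynomial time.*

*Proof.* Consider polynomially many bounded tame functions $g_j$. We claim that one can compute disjoint tame sets $C$ covering all but measure $\varepsilon$, tame maps $\tau_C:C\to[0,1]^d$, and rational polynomials $p_{C,j}$ such that $|g_j-p_{C,j}\circ\tau_C|\le\varepsilon$ on $C$.

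For $d=0$ this is approximation of algebraic numbers. For the induction step, apply Lemma 1 with error $\varepsilon/2$. Apply the induction hypothesis, with precision $K+O(r\log r)$, to the values of all $g_j$ at all nodes, viewed as functions of $x$. Use the sets $\{(x,y):x\in C,\ a_i(x)<y<b_i(x)\}$ and the maps $(\tau_C(x),(y-a_i)/(b_i-a_i))$. Lagrange's formula supplies the polynomials.

For (a), use $(\sum_jp_{C,j})\circ\tau_C$ on $C$, at a higher precision. For (b), integrate the interpolants of Lemma 1 and apply (a).

For (c), make $m\cdot x$ depend only on the first coordinate by a linear change of variables. Extend $g$ by zero and rescale to a cube. Integrate out the other coordinates by (b), setting each approximant to zero on its exceptional set; the errors are small in $L^1$. Lemma 1 then leaves integrals of polynomials times a cosine, which have closed forms. ∎

## B Proof of Theorem 1

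We prove the theorem for plain structures with a scheme. We also allow a simple parfactor to have logvars that occur in none of its atoms.

### B.1 From the tree to a count term

We first remove zeros from the simple parfactors. There is a computable $\Lambda\le2^{\mathrm{poly}}$ such that $Z=0$ or $Z\ge e^{-\Lambda}$, and such that replacing these zeros by $\zeta\le1$ adds at most $\zeta e^{\Lambda}$ to $Z$. Take $\ln\zeta=-2\Lambda-k-10$. Both parts of the inference problem can then be answered from the modified model. After rounding, all simple potentials have rational logarithms.

A *count term* is a positive function of variables in $\{0,\dots,n\}$, each of which belongs to a domain. It is built from constants $e^c$ with $c\in\mathbb Q$ by a fixed number of the following operations, with dummy variables allowed:

- sum and product;
- *power*: $\Phi^h$, where no variable of $\Phi$ belongs to the domain of $h$;
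- *split*: $\Psi(h,t)=\sum_{g=0}^h\binom hg\Phi(g,h-g,t)$, where the first two variables of $\Phi$ belong to the domain of $h$.

Restrict the scheme to its simple leaves, so that no path introduces a domain twice. Let $\mathcal A(\text{root})$ be the set of all nullary and unary predicates. The children of $T$ all receive the set $\mathcal A'$, obtained from $\mathcal A(T)$ by adding every predicate that satisfies the hypothesis of (★) at some child. Each member of $\mathcal A'$ has at most one argument whose domain is not introduced above $T$. Call that argument *free*.

Fix objects for the domains introduced above $T$, and consider the ground atoms and factors that agree with them. Multiply the factors below $T$, and sum out their atoms whose predicates are outside $\mathcal A(T)$. Call the result $\Phi_T$. For each assignment to the $\mathcal A(T)$-atoms without a free argument, we claim that $\Phi_T$ is a count term. Its variables are the joint histograms, one per domain, of the $\mathcal A(T)$-atoms with a free argument.

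At a leaf, $\Phi_T$ is a sum of constants. At an inner node, first condition on $\mathcal A'$. An ordinary node then multiplies its children, since they share no other predicate. At a DPG node for $X$, every other predicate contains $X$. The sum therefore factors over the objects of $X$, as $\prod_a\Phi_{\rm child}(a)^{h_a}$, where $h$ is the histogram of $X$. The child has no variable of domain $X$, so these are powers. Finally, summing over $\mathcal A'\setminus\mathcal A(T)$ takes a finite sum for atoms without a free argument and a sequence of splits for the others. This proves the claim.

Now fix the nullary atoms, of which there are boundedly many. The *type* of an object is the tuple of its unary values. Sum out the binary atoms on an unordered pair of objects of domain $X$, with types $a$ and $b$. The self-interactions on $X$ then contribute a rational number $r_{ab}\ge0$. It remains to compute
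$$Z=\sum_{(h^X)_X}\Phi(h)\prod_XW_X(h^X),\qquad W_X(h)=\frac{n_X!}{\prod_ah_a!}\prod_{a<b}r_{ab}^{h_ah_b}\prod_ar_{aa}^{h_a(h_a-1)/2},\tag{2}$$
where $\Phi$ is a count term.

### B.2 Real powers

An *exponential sum of rate $B$* is a finite sum $L(t)=\sum_jc_je^{\xi_j\cdot t}$ with $c_j>0$ and $\|\xi_j\|_\infty\le B$. Its logarithm is $B$-Lipschitz in each coordinate. These sums are used only in the analysis and are never computed.

For $x\ge0$, $y>0$, real $\beta\ge1$ and $q=y/(x+y)$, Taylor's theorem gives
$$0\le1-(x+y)^{-\beta}\sum_{i=0}^{\lfloor\beta\rfloor}\binom\beta ix^iy^{\beta-i}\le q^{-1}(1-q)^\beta.\tag{3}$$
Indeed, the Lagrange remainder has coefficient $\binom{\beta}{\lfloor\beta\rfloor+1}\in[0,1]$, and its power of $y+\vartheta x$ has exponent in $[-1,0)$.

**Lemma 3.** *For $1\le B\le2^{\mathrm{poly}}$ there is $H\le\mathrm{poly}$ with the following property. For every exponential sum $L$ of rate $B$ and every real $N\in[H,n]$, there is an exponential sum $L'$ of rate $nB$ with $L'\approx L^N$ on $[0,n]^d$.*

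*Proof.* Near each point we rewrite $L$ so that one term is large, and let that term absorb the fractional exponent. We then join these local expressions using a partition of unity made from an integer power of $L$.

Round the $\xi_j$ toward zero to multiples of $\varepsilon/n^2$. This changes $N\ln L$ by $O(\varepsilon)$ and leaves $J\le2^{\mathrm{poly}}$ terms. By the Lipschitz bounds it suffices to consider $t$ in a grid $\mathcal T$ of spacing $\varepsilon/(nB)$. Define probability distributions and affine functions by
$$P_t(j)=\frac{c_je^{\xi_j\cdot t}}{L(t)},\qquad \ell_{s,t}(\xi)=(t-s)\cdot\xi-\ln\frac{L(t)}{L(s)}.$$
Thus $P_t(j)=P_s(j)e^{\ell_{s,t}(\xi_j)}$. Call $s,t\in\mathcal T$ *close* if $\|P_s-P_t\|_1\le\delta:=1/(8(d+1))$. In that case $P_s(|\ell_{s,t}|>1)\le2\delta$.

*A local expression.* Fix $s$. Among the functions $\ell_{s,t}$ with $t$ close to $s$, choose a basis of their span with maximal absolute determinant. It has at most $d+1$ members. By Cramer's rule, every other such function has coefficients in $[-1,1]$ in this basis.

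Let $C$ be the set of $j$ such that $P_s(j)\ge1/(4J)$ and all basis functions have absolute value at most $1$ at $\xi_j$. Then $P_s(C)\ge1/2$. Moreover, $|\ell_{s,t}|\le d+1$ on $C$ for every close $t$.

By Carathéodory's theorem, there are weights $w_j\ge0$ on $C$, at most $D=(r+1)^d$ of them nonzero, with the same moments in $\xi$ up to degree $r$ as $P_s$ restricted to $C$. Put $w_j=P_s(j)$ outside $C$, and define the exponential sum
$$L_s(t)=L(s)\sum_jw_je^{\xi_j\cdot(t-s)}=L(t)\sum_jw_je^{\ell_{s,t}(\xi_j)}.$$
For a suitable $r=O(K+\log n)$ it has three properties.

1. For all $t$, $L_s(t)\le4J\,L(t)$, because $w_j\le4JP_s(j)$.
2. For close $t$, $|L_s(t)/L(t)-1|\le\varepsilon/n$. To see this, replace the exponential on $C$ by its Taylor polynomial of degree $r$.
3. One term $y_s$ of $L_s$ satisfies $y_s(t)\ge\theta L_s(t)$ for all close $t$, where $\theta=e^{-d-1}/(4D)$. Take a term in $C$ with $w_j\ge1/(2D)$.

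Let $\beta_0=\lceil\theta^{-1}\ln(1/(\theta\varepsilon))\rceil$. Write $N=m+\beta$, with $m$ an integer and $\beta\in[\beta_0,\beta_0+1)$. Then
$$E_s=\sum_{i=0}^{\lfloor\beta\rfloor}\binom\beta i(L_s-y_s)^i\,y_s^{\beta-i}$$
is an exponential sum of rate $\beta B$. By (3), $E_s\le(4J)^\beta L^\beta$ everywhere, and $E_s(t)\approx L(t)^\beta$ for close $t$.

*Joining the local expressions.* Expand $L^m$ into terms indexed by sequences $\mathbf j\in\{1,\dots,J\}^m$. Assign each sequence to a point $s\in\mathcal T$ that maximizes $P_s^{\otimes m}(\mathbf j)$. Let $M_s$ be the sum of the terms assigned to $s$. The numbers $\pi_s(t)=M_s(t)/L(t)^m$ sum to one. If $s$ and $t$ are not close, the standard Bhattacharyya bound gives
$$\pi_s(t)\le\Big(\sum_j\sqrt{P_s(j)P_t(j)}\Big)^m\le e^{-m\delta^2/8}.$$
Put $L'=\sum_sM_sE_s$, so that $L'/L^N=\sum_s\pi_sE_s/L^\beta$. The points $s$ not close to $t$ contribute at most $|\mathcal T|(4J)^{\beta_0+1}e^{-m\delta^2/8}$, and this also bounds their total weight. The bound is below $\varepsilon$ once $m$ exceeds a polynomial. For all other $s$ we have $E_s(t)\approx L(t)^\beta$. ∎

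### B.3 Real binomial sums

For an integer $r\ge1$, let $\sigma$ be the $C^r$ function that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and is proportional to $\int_0^tv^r(1-v)^r\,dv$ in between. Markov's inequality for polynomials gives $|\sigma^{(j)}|\le(18r^2)^j$ for $j\le r$.

We use two elementary estimates. First, $|(\ln\Gamma)''(1+z)|\le1/\mathrm{Re}\,z$ for $\mathrm{Re}\,z>0$. Second, let $f$ be holomorphic on a disc with real center, real on the real axis, and such that $|f''|\le\lambda$. Then
$$|e^{f(u+iv)}|\le e^{f(u)+\lambda v^2/2}.\tag{4}$$
By the first estimate, $\ln\Gamma(1+t)-t\ln t$ is concave. It vanishes at $0$, so it is subadditive. This gives $\binom hg\le h^h/(g^g(h-g)^{h-g})$, and hence
$$\binom hgx^gy^{h-g}\le(x+y)^h\qquad\text{for real }0\le g\le h\text{ and }x,y>0.\tag{5}$$

Take $r=K+\lceil\log_2n\rceil+2$, an integer $H\ge100r^2$, and $\chi(g)=\sigma(g/H-1)$. For real $h\in[12H,n]$, define the positive measure
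$$\mu_h=\sum_{g=0}^{2H}(1-\chi(g))\binom hg(\delta_g+\delta_{h-g})+\chi(g)\chi(h-g)\binom hg\,dg.$$
For integers $h<12H$, let $\mu_h=\sum_g\binom hg\delta_g$.

**Lemma 4.** *Uniformly in $x,y>0$ and $h$, $\int x^gy^{h-g}\,d\mu_h(g)\approx(x+y)^h$.*

*Proof.* We may assume $h\ge12H$, $x+y=1$ and $x\le1/2$. Put $b(g)=\binom hgx^gy^{h-g}$ and $\varphi(g)=\chi(g)\chi(h-g)b(g)$.

On a disc of radius $\sqrt H$ around a point of $[H,h-H]$ we have $|(\ln b)''|\le4/H$. Thus $|b|\le e^2$ there, by (4) and (5). Cauchy's estimate and Leibniz's rule give
$$|\varphi^{(r)}|\le e^2\big(r/\sqrt H+36r^2/H\big)^r\le e^2.$$
By Poisson summation, $\sum_{g\in\mathbb Z}\varphi(g)$ and $\int\varphi$ differ by at most $\sum_{m\ne0}e^2n(2\pi|m|)^{-r}=O(\varepsilon)$.

Inequality (5) gives $\binom hg\le(4/3)^g4^{h-g}$. For $g\ge h-2H$ it follows that $b(g)\le(2/3)^{10H}16^H\le2^{-H}$. All point masses in this range can therefore be ignored, so $\int x^gy^{h-g}d\mu_h=\sum_{g=0}^{\lfloor h\rfloor}b(g)+O(\varepsilon)$. By (3) this is $1+O(\varepsilon)$. ∎

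### B.4 Extending a count term to real histograms

Let $A_H=\{0,\dots,n\}\cup[H,n]$, where the interval is empty if $H>n$.

**Lemma 5.** *For a count term $\Phi$ in $d$ variables, one can compute $H\le\mathrm{poly}$, $B\le2^{\mathrm{poly}}$ and a tame $u:A_H^d\to[-B,B]$ such that:*

- *(S1) $e^u\approx\Phi$ at all integer points.*
- *(S2) Whenever the variables outside one domain are fixed in $A_H$, we have $e^u\approx L$ for some exponential sum $L$ of rate $B$ in the remaining variables.*

*Proof.* We use induction on the term. Note that $H$ and $B$ can always be increased. Constants and products are immediate. For a sum, approximate $\ln(e^u+e^{u'})=\max(u,u')+\ln(1+e^{-|u-u'|})$ by a tame function.

*Power.* Construct $u$ for $\Phi$ with error $\varepsilon/n$, and use $hu$ for $\Phi^h$. As a function of $h$, $e^{hu}$ is a single exponential. In any other domain, $e^{hu}\approx L^h$. If $h$ is an integer, this is an exponential sum. Otherwise $h\ge H$, and Lemma 3 applies after increasing $H$.

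*Split.* Construct $u$ for $\Phi$, and increase $H$ so that Lemma 4 applies. On $A_{12H}^d$ define
$$v(h,t)=\ln\int e^{u(g,h-g,t)}\,d\mu_h(g).$$
This is well defined, because $g$ and $h-g$ lie in $A_H$ on the support of $\mu_h$.

Fix the variables outside the domain of $h$, and let $t'$ be the remaining part of $t$. Then $e^u\approx\sum_jc_jx_j^gy_j^{h-g}e^{\xi_j\cdot t'}$. Lemma 4 gives
$$e^v\approx\sum_jc_j(x_j+y_j)^he^{\xi_j\cdot t'}.\tag{6}$$
This proves (S2) for that domain, with rate $B+1$. At integer points the exact split has the same approximation, by the binomial theorem. This proves (S1).

For any other domain, $h$ is fixed. By (S2) for $u$, changing $g$ to $g'$ changes $u(g,h-g,t)$ by at most $O(\varepsilon)+2B|g-g'|$. So $e^v$ is approximated, uniformly in $t$, by a finite positive combination of the functions $e^{u(g,h-g,t)}$. This proves (S2) for that domain as well.

It remains to approximate $v$ by a tame function. Let $f$ be a tame approximation of $u(g,h-g,t)+\ln\binom hg$. Let $M(h,t)$ be its supremum over those $g$ with $g,h-g\in A_H$. By (5) and (6), $M\le v+O(1)$. Clearly also $v\le M+O(\log n)$.

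Up to a small error, $e^{v-M}$ is a sum of polynomially many bounded tame functions and the integral of another. Partition $A_{12H}^d$ into polynomially many boxes by fixing the coordinates below $12H$. On each box, Lemma 2 gives a tame approximation of $v$ outside a tame set of relative measure less than $(\varepsilon/(nB))^d$.

By (S2), $|v(x)-v(x')|=O(\varepsilon+B\|x-x'\|_\infty)$. At each $x$, take the supremum of the approximant over the non-exceptional points of its box within distance $\varepsilon/B$. Such points exist by the bound on the measure. The result is tame and within $O(\varepsilon)$ of $v$ everywhere.

The term has fixed size, so all these steps together take polynomial time. ∎

### B.5 The outermost sum

Fix a domain $X$ with $p$ types, and write $W=W_X$. Let $S=\sum_hW(h)\delta_h$ and $\hat S(\xi)=\int e^{\xi\cdot h}\,dS$. Let $H\ge2$ be the threshold of Lemma 5.

A *face* fixes some coordinates to integers at most $H$, and lets the others be real numbers at least $H$, with total $n_X$. Each histogram lies on exactly one face with all free coordinates at least $H+1$. Discard the faces with no such histogram. Also discard those on which a zero $r_{ab}$ has a positive exponent, since $W$ vanishes there. If no face remains, (2) is zero.

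On each remaining face, $W$ extends by the Gamma function to a positive analytic function. Parametrize the face by all but one of its free coordinates, and treat a zero-dimensional face as a point mass. Define a signed measure
$$\omega=\sum_{\text{faces}}W(x)\prod_{a\text{ free}}\sigma(2x_a-2H-1)\sum_{\|m\|_\infty\le M}\cos(2\pi m\cdot x)\,dx,\qquad M=74r^2.$$

**Lemma 6.** *There are $\Delta\le2^{\mathrm{poly}}$, independent of $K$ and $H$, and $r=O(K+\log(n\Delta))$ such that, for all real $\xi$ and all $x$ on a face,*
$$W(x)e^{\xi\cdot x}\le\Delta\hat S(\xi),\qquad\Big|\int e^{\xi\cdot x}\,d\omega-\hat S(\xi)\Big|\le\varepsilon\hat S(\xi).$$

*Proof.* The second partial derivatives of $f=\ln W+\xi\cdot x$ in the free coordinates are bounded by $\lambda=2+\max_{r_{ab}>0}|\ln r_{ab}|\le\mathrm{poly}$. Each $x$ is a convex combination of integer points of its face at $\ell_\infty$-distance at most $1$. At one of these points $h$, Taylor's theorem gives $f(x)\le f(h)+p^2\lambda/2$. The first bound follows with $\Delta=e^{p^2\lambda}$.

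Let $\varphi$ be $e^f$ times the cutoff factors. It is compactly supported, and its sum over the integer points is the contribution of the face to $\hat S(\xi)$. Varying one parameter changes two coordinates of $x$. Apply (4) and Cauchy's estimate on discs of radius $1/2$, whose real parts stay on the face. The $r$-th derivative of $\varphi$ in any one parameter is then at most
$$(2r+72r^2)^r\Delta\hat S(\xi)\le M^r\Delta\hat S(\xi).$$
The Fourier transform of $\varphi$ at $m$ is therefore at most $n^p\Delta\hat S(\xi)\,(M/(2\pi\|m\|_\infty))^r$. The modes with $\|m\|_\infty>M$, over all faces, total $O(n^{2p}M^p(2\pi)^{-r})\Delta\hat S(\xi)$. Poisson summation gives the second bound. ∎

The first bound implies $\int e^{\xi\cdot x}\,d|\omega|\le\Delta'\hat S(\xi)$, where $\Delta'=\Delta\cdot O(nM)^p$. Take $\Delta$ and $\Delta'$ large enough for all domains, and let $u$ extend the term $\Phi$ of (2). By (S2), for fixed values of the variables of the other domains,
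$$\Big|\int e^u\,d\omega-\int e^u\,dS\Big|\le O(\varepsilon\Delta')\int e^u\,dS,\qquad\int e^u\,d|\omega|\le2\Delta'\int e^u\,dS.$$
Replace $S$ by $\omega$ in each of the $q$ domains in turn. By these inequalities and (S1),
$$\int e^u\,d(\omega_1\otimes\dots\otimes\omega_q)=Z\,\big(1+O(\varepsilon(2\Delta')^q)\big).$$
Since $\log\Delta'$ depends only logarithmically on $K$, some $K\le\mathrm{poly}$ makes this error less than $2^{-k-3}$.

The left side is a sum of polynomially many integrals, one for each choice of faces and modes. Applying the first bound of Lemma 6 in each domain gives $e^u\prod_XW_X=O((2\Delta)^qZ)$ pointwise. Approximate the logarithm of this function by a tame function and subtract its supremum. Lemma 2(c) then evaluates each normalized integral with absolute error $2^{-\mathrm{poly}}$. By the pointwise bound, this gives the required relative error in $Z$. ∎

## C Proof of Theorem 2(a)

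**Lemma 7.** *Suppose that every predicate repeating a domain is binary. On the path of a scheme to a self-interaction on $X$, all companions of $X$ are introduced before the first logvar of domain $X$.*

*Proof.* Assume $X$ has a companion. A predicate containing $X$ then has two different domains, so it repeats none. Let $T$ introduce the first logvar of domain $X$. Take an atom of the self-interaction that contains another logvar of that domain. It lacks the first one, so (★) applies at $T$. Its $X$-argument is not introduced above $T$, and hence all its other arguments are. ∎

Suppose that all self-interactions are shielded. Condition (C1) implies the hypothesis of Lemma 7. We remove self-interactions in a bounded number of steps, keeping the original companion sets throughout.

Choose a self-interaction $\phi$ on a domain $X$ for which $\mathbf C=\mathrm{comp}(X)$ is largest. If $\mathbf C$ is empty, the structure is plain and Theorem 1 applies. Otherwise let $\mathcal P$ be the set of predicates reached in (C2), and let $\mathcal K$ be the set of parfactors containing one of them. The other predicates of $\mathcal K$ have all their domains in $\mathbf C$. Call them *boundary* predicates.

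**Locating $\mathcal K$.** By Lemma 7 and (C1), the path to $\phi$ first introduces one logvar for each domain of $\mathbf C$. Let $T$ introduce the last of these, and let $T_0$ be its child. An atom of $\mathcal P$ below $T_0$ has two arguments not introduced above $T$: one from the domain of $T$, and one from outside $\mathbf C$. By (★), its predicate occurs only below $T_0$. Since $\mathcal P$ is connected, all of $\mathcal K$ lies below $T_0$.

No parfactor of $\mathcal K$ repeats a domain $U\in\mathbf C$. Such a parfactor would contain a domain outside $\mathbf C$, which by (C1) would be a companion of $U$. Lemma 7 would require that domain to be introduced before $U$, but only $\mathbf C$ is introduced above $T_0$.

If a parfactor of $\mathcal K$ repeats $Y\notin\mathbf C$, then (C1) gives $\mathrm{comp}(Y)\supseteq\mathbf C$. Equality holds by the choice of $\mathbf C$.

**Eliminating $\mathcal K$.** Fix objects for $\mathbf C$ and values for the boundary atoms. Then $\mathcal K$ becomes a plain structure, with a scheme inherited from $T_0$. Compute its log-partition function by Theorem 1, with $O(\log n)$ additional binary places. Different choices of objects involve disjoint atoms of $\mathcal P$. We can therefore replace $\mathcal K$ by one simple parfactor on the boundary atoms, with one logvar for each domain of $\mathbf C$ and the computed table of logarithms.

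**Continuing the induction.** Insert an ordinary node below $T$, whose children are the new leaf and what remains of $T_0$. The atoms of the new leaf already occurred below $T_0$, so (★) is preserved outside this subtree. Inside it, only boundary predicates can become newly shared. By (C1), a parfactor has at most one logvar with domain in $\mathbf C$ that is not introduced above the new node. So (★) holds there too.

The remaining self-interactions still satisfy (C1). Suppose a walk in (C2), for a domain $Y$, passes through the new parfactor. Then $\mathbf C\not\subseteq\mathrm{comp}(Y)$, so the walk could previously pass through $\mathcal P$. No new predicate becomes reachable, and (C2) is preserved. ∎

## D Proof of Theorem 2(b)

### D.1 Encoding a congruence

Manders and Adleman [13] proved the following problem NP-complete: given positive integers $a,b,c$, is there an integer $0\le x\le c$ with $x^2\equiv a\pmod b$? Let $R$ be the larger of $\max(a,b,c)^2$ and a sufficiently large constant.

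**Lemma 8.** *Let $\eta(t)$ be either $t\ln t-t$ or $\ln\Gamma(1+t)$. One can compute, to any polynomial number of bits, a number $\delta\ge R^{-O(1)}$ and a quadratic polynomial $q$ in $32$ variables with the following properties. Its coefficients have size at most $R^{O(1)}$, and those of degree two are $O(\log R)$. For $F(g)=q(g)-\sum_j\eta(g_j)$:*

- *on a yes-instance, $F(g^*)\ge-\delta$ for some $g^*\in\mathbb N^{32}$ with entries at most $R^{O(1)}$;*
- *on a no-instance, $F\le-3\delta$ on all of $\mathbb N^{32}$.*

*Proof.* Both functions $\eta$ have positive fourth and sixth derivatives on $t>0$. They also satisfy $\eta'''(t)=-t^{-2}(1+O(1/t))$ and $\eta''''(t)=2t^{-3}(1+O(1/t))$.

Put $E=3R^{12}$ and $E'=9R^{18}$, so that $E'^2=3E^3$. Call $g\in\mathbb N^{32}$ *consistent* if, for some integers $x_i,z_i$ ($0\le i\le4$) and $y$, its coordinates are
$$E\pm x_i,\qquad E'+z_i\pm x_i,\qquad E'-z_i\ \text{(twice)},\qquad E'\pm y.$$
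For general $g$, read $x_i$, $z_i$ and $y$ from the coordinates $E+x_i$, $E'-z_i$ and $E'+y$. Let $V(g)$ be the sum of the squared deviations of all coordinates from the displayed values.

Let $q_0$ be the sum, over the coordinates, of the second-order Taylor polynomial of $\eta$ at the corresponding offset $E$ or $E'$. Put $\alpha=\eta''''(E)/12=\Theta(R^{-36})$ and $\rho=-\eta'''(E')/(2\alpha)=1+O(1/E)$. For a large constant $C$, define
$$q=q_0-\alpha\rho^2\sum_iz_i^2-\alpha(z_0-a-by)^2-\alpha\Big(\sum_iz_i-c^2\Big)^2-C\ln R\cdot V.$$
At a consistent point, expand $\eta$ to order five at $E$ and to order three at $E'$. All remainders are nonnegative, and $(z+x)^3+(z-x)^3-2z^3=6x^2z$. Therefore
$$F\le-\alpha\Big[\sum_i(x_i^2-\rho z_i)^2+(z_0-a-by)^2+\Big(\sum_iz_i-c^2\Big)^2\Big].\tag{7}$$
If all $|x_i|,|z_i|,|y|\le R$, the two sides differ by $O(R^{-50})$. Put $\delta=\alpha/12$.

On a yes-instance, let $x_0$ be a solution and write $c^2-x_0^2=x_1^2+\dots+x_4^2$. Take $z_i=x_i^2$ and $y=(z_0-a)/b$. Then $F\ge-\delta$.

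Conversely, suppose $F>-\alpha/4$ at a consistent point. By (7), both linear expressions vanish and $|x_i^2-\rho z_i|<1/2$. Each $z_i$ is then nonnegative, hence at most $c^2$, and hence equal to $x_i^2$. So $|x_0|$ is a solution.

Finally, let $V(g)\ge1$. Clip $x_i$ to $[-E,E]$, then $z_i$ to $[|x_i|-E',E']$, and $y$ to $[-E',E']$. This gives a consistent $g'$ at distance $O(\sqrt V)$ from $g$, whose coordinates are at most three times their offsets. Between $g'$ and $g$, each unit step changes $F+C\ln R\cdot V$ by $O(\log R+\sqrt{V(g)})$. The total change is $O(V(g)\log R)$, so $F(g)\le F(g')$ for large $C$. ∎

**Realizing quadratics.** Let $n$ objects carry labels $\ell(x)$ with histogram $h$. The number of ordered pairs with labels $(a,b)$ is $h_ah_b$, or $h_a(h_a-1)$ if $a=b$. Summing over $b$ gives $(n-1)h_a$. Hence every quadratic $Q(h)$ can be written as $\sum_{x\ne x'}\theta(\ell(x),\ell(x'))$. If its degree-two coefficients have size at most $A$ and the others at most $nA$, then $\theta=O(A)$.

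We reserve label $0$ for unused objects and put $m=n-h_0$. Then
$$\ln\binom nh=m\ln n-\sum_{a\ge1}\ln h_a!-\gamma,\qquad\gamma\ge0,\tag{8}$$
where $\gamma=O(m^2/n)$ if $m\le n/2$.

All nonzero potentials below have logarithms of polynomial magnitude. Rounding them to rationals of polynomial length changes $\ln Z$ negligibly.

### D.2 Placing labels in the structure

We give each predicate a product range. Its components carry the labels introduced below, and entries $0$ and $1$ in the potentials enforce equalities between components. When several constructions use the same parfactor, we multiply their potentials. All other potentials are $1$.

**Lemma 9.** *Let $G$ be well-typed, and suppose that no parfactor containing $X$ repeats a companion of $X$. Give each argument position of domain $X$ a label component. In each parfactor, require equal labels at positions holding the same logvar. For sufficiently large domains, the permitted assignments correspond exactly to the functions $\ell(\mathbf c,x)$, where $\mathbf c$ assigns objects to the companions.*

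*Proof.* Every such function gives a permitted assignment. For the converse, take a ground atom with a marked $X$-position. Let $u$ be another argument whose domain is not a companion, and let $u'$ be an object of that domain not in the atom.

Some predicate has an $X$-position and no other argument from the domain of $u$. This follows from the definition of companions, or from (W2) if that domain is $X$. By (W1), a chain leads from the marked position to this one. Ground the chain starting from our atom, avoiding $u'$. Its last atom contains neither $u$ nor $u'$.

Exchanging $u$ and $u'$ throughout gives another chain with the same last atom. So replacing $u$ by $u'$ does not change the label. The label thus depends only on $(\mathbf c,x)$, and by (W1) it is the same for all positions. ∎

We next check when Lemma 9 applies. If a predicate with three or more arguments repeats a domain, then (C1) fails for a domain with no companions. Lemma 9 applies to that domain, and we proceed to D.3. Assume from now on that there is no such predicate, so that Lemma 7 is available.

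*Two domains $X,Y$ with self-interactions cannot be companions of each other.* Otherwise, by Lemma 7, $Y$ is introduced before $X$ on the path to one self-interaction, and $X$ before $Y$ on the path to another. The paths separate at a node above which neither is introduced. By (W1), some predicate containing $X$ occurs both inside and outside the subtree of one child of that node. It also contains $Y$, contradicting (★).

Now let $X$ have a self-interaction, and suppose a parfactor containing $X$ repeats a companion $U$ of $X$. Then $X\notin\mathrm{comp}(U)$. It follows that $\mathrm{comp}(U)\subsetneq\mathrm{comp}(X)$, and that this parfactor violates (C1) for $U$. Lemma 9 therefore applies in the following two situations:

- (C1) fails somewhere, and $X$ has the fewest companions among the domains for which it fails;
- (C1) holds everywhere, and $X$ is any domain with a self-interaction.

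### D.3 Failure of (C1)

Choose $X$ as in the first situation, and give all domains size $n$. Let the potential of the offending parfactor depend on the labels of two of its $X$-logvars. Because there is an additional logvar, each triple $(\mathbf c,x,x')$ occurs in the same number, at least $n/2$, of ground factors. We can thus realize any quadratic $Q$ with coefficients of size at most $n$, using potentials with logarithms $O(1)$. The partition function is a known power of $Z_1=\sum\binom n\cdot e^{Q}$, where the sum is over label histograms.

Use Lemma 8 with $\eta(t)=t\ln t-t$. Take $64$ nonzero labels, with counts $g,h\in\mathbb N^{32}$. Let $M=R^{c_1}$ and $n=R^{c_2}$, for sufficiently large constants $c_1\ll c_2$, and set
$$Q=-m\ln n+Mq(g)+\ln M\sum_jh_j-C'\ln n\sum_j(h_j-Mg_j)^2.$$
The function $t\ln M-\eta(t)$ equals $-M\eta(g_j)$ at $t=Mg_j$. On the integers up to $Mn$ it changes by $O(\ln n)$ per step. Also $\ln t!\ge\eta(t)$. For a large constant $C'$, (8) therefore bounds every term of $Z_1$ by $e^{MF(g)}$. There are at most $(n+1)^{64}$ terms.

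On a yes-instance, Stirling's formula shows that the term $(g^*,Mg^*)$ has logarithm at least $MF(g^*)-R^{O(1)}-O(\log M)$. The exponent in $R^{O(1)}$ is independent of $c_1$. Hence $\ln Z_1\ge-1.5M\delta$ on yes-instances, and $\ln Z_1\le-2.5M\delta$ on no-instances. This proves hardness.

### D.4 Failure of (C2)

Suppose (C1) holds everywhere, and (C2) fails for a self-interaction $\phi$ on $X$. Put $\mathbf C=\mathrm{comp}(X)$, which is nonempty. There is a chain of predicates $P_0,\dots,P_l$ such that:

- $P_0$ occurs in $\phi$ and contains $X$;
- consecutive predicates share a parfactor;
- every $P_i$ has a domain outside $\mathbf C$;
- $P_l$ is the only one that does not contain all of $\mathbf C$.

Each linking parfactor has two different domains. By (C1), none of its predicates repeats a domain.

**Simplifying the chain.** Given two atoms of a linking parfactor, give each of their predicates a new component and require the two to be equal. For domain sizes at least $3$, the component becomes an arbitrary function of the shared logvars. It acts as a new predicate, their *meet*, which is available wherever either predicate occurs.

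Call a link *straight* if its two atoms use the same logvar for each common domain. A link that is not straight lies in a self-interaction on some $Y$, and both atoms have domains $\mathrm{comp}(Y)\cup\{Y\}$. We have $Y\notin\mathbf C$. Otherwise $\mathrm{comp}(Y)\subseteq\mathbf C\cup\{X\}$, the domain of these atoms outside $\mathbf C$ would be $X$, and $X$ and $Y$ would be mutual companions. Hence $\mathrm{comp}(Y)\supseteq\mathbf C$.

If equality holds, restart the chain at the second atom, with $Y$ in place of $X$. Otherwise insert the meet of the two atoms between them. We may thus assume that all links are straight.

Prepend the label predicate $\ell(\mathbf c,x)$ of Lemma 9. Cut the chain greedily into maximal runs whose predicates have a common domain outside $\mathbf C$. Taking meets along each run gives predicates $V_1,\dots,V_r$, where $r\ge2$ because $P_l$ does not contain $X$. They have the following properties.

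- $V_1$ has domains $\mathbf C\cup\{X\}$, and is available at both $X$-logvars of $\phi$.
- $V_1,\dots,V_{r-1}$ contain $\mathbf C$, while $V_r$ contains only a proper subset $\mathbf C'$ of it.
- Each $V_i$ has a domain outside $\mathbf C$.
- $V_i$ and $V_{i+1}$ share a parfactor, and have no common domain outside $\mathbf C$.

By symmetry, all pairs of ground atoms of $V_i$ and $V_{i+1}$ that agree on their common domains meet in the same number of ground factors. We divide the log-potentials by this number.

Give the domains in $\mathbf C$ size $R^{c_1}$, and the others size $n=R^{c_2}$, for sufficiently large constants $c_1\ll c_2$. The model splits into identical independent parts, one for each choice of objects for $\mathbf C'$. Let $Z_1$ be the partition function of one part. That part has $N\ge R^{c_1}$ copies of the populations $V_1,\dots,V_{r-1}$, indexed by $z$, and a single population $V_r$. Each population has at least $n$ randvars.

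**Forcing the copies to agree.** Give $V_1$ the range $\{0,\dots,32\}$, and let $g_z\in\mathbb N^{32}$ count the nonzero labels in copy $z$. Give the other $V_i$ the range $\{\pm1\}^{32}$. Let $s_{i,z}$ be the sum over a population, divided by the square root of its size. For the single population $V_r$, divide by a further $\sqrt N$ and use this vector as $s_{r,z}$ for every $z$.

With a known factor $D_0$, we can choose potentials so that
$$Z_1=D_0\sum_{(g_z)}\prod_z\binom n{g_z}e^{Q(g_z)}\cdot I(g),\qquad I(g)=\mathbb E\exp\sum_z\Big(\kappa\,g_z\cdot s_{2,z}+\tfrac14\sum_{i=2}^{r-1}s_{i,z}\cdot s_{i+1,z}\Big).$$
The expectation is over uniform signs.

Let $I_G$ be the same expectation with each normalized sum of signs replaced by a standard Gaussian. Change the basis of the index $z$ orthogonally, so that the first basis vector is constant. In each of the $32$ coordinates, the constant mode couples to a path of $r-1$ Gaussians, and each other mode couples to a path of $r-2$.

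Let $A_j$ be the first diagonal entry of $(\mathrm{Id}-\frac14J_j)^{-1}$, where $J_j$ is the adjacency matrix of a path on $j$ vertices, and put $A_0=0$. The Neumann series shows that $A_{r-1}>A_{r-2}$. Writing $\bar g$ for the mean of the $g_z$, the Gaussian integral is
$$I_G(g)=D_1\exp\Big(\tfrac12\kappa^2A_{r-1}\sum_z\|g_z\|^2-\lambda\sum_z\|g_z-\bar g\|^2\Big),\qquad\lambda=\tfrac12\kappa^2(A_{r-1}-A_{r-2}).$$
Here $\ln D_1$ is computable from the two path determinants. Choose $\kappa$ so that $\lambda=4\ln(200N)$. Use Lemma 8 with $\eta(t)=\ln\Gamma(1+t)$, and set
$$Q(g)=q(g)-m\ln n-\tfrac12\kappa^2A_{r-1}\|g\|^2.$$
Its degree-two coefficients are $O(\log R)$ and the others have size at most $n$, so $\phi$ can realize it. Put $D=D_0D_1$.

**No-instances.** The exponent in $I$ is affine in each scalar sum of signs. Since $\cosh t\le e^{t^2/2}$, replacing these sums by Gaussians one at a time gives $I\le I_G$. By (8),
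$$Z_1\le De^{-3N\delta}\sum_{(g_z)}e^{-\lambda\sum_z\|g_z-\bar g\|^2}.$$
Let $g_0$ be a nearest integer point to $\bar g$. Then $\|g_z-\bar g\|\ge\|g_z-g_0\|/2$. Summing over $g_0$ bounds the last sum by $(n+1)^{32}(1+3e^{-\lambda/4})^{32N}\le2(n+1)^{32}$. Thus $\ln(Z_1/D)\le-2.5N\delta$.

**Yes-instances.** Keep only the term in which every $g_z$ equals $g^*$. Let $s$ be a normalized sum of at least $n$ signs, let $\zeta$ be a standard Gaussian, and let $\tau\ge1$ satisfy $7\tau^4\le n$. For all real $t$,
$$\mathbb Ee^{ts}\ge e^{-7\tau^4/n}\,\mathbb E\big[e^{t\zeta}\mathbf 1_{|\zeta|\le\tau}\big].\tag{9}$$
For $|t|\le3\tau$, this follows from $\ln\cosh x\ge x^2/2-x^4/12$. For larger $|t|$, convexity and the bound at $3\tau$ give $\ln\mathbb Ee^{ts}\ge|t|\tau$, which also suffices.

Apply (9) to each of the $O(N)$ scalar sums in turn. The tilted Gaussian distribution defining $I_G$ has covariance at most $2\,\mathrm{Id}$ and means $O(\kappa\sqrt N\|g^*\|)$. For some $\tau=R^{O(1)}$ independent of $c_2$, all its coordinates therefore lie in $[-\tau,\tau]$ with probability at least $1/2$. For large $c_2$ we obtain $I\ge I_G/4$ at this term, and the errors in (8) total $O(1)$. Hence
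$$\ln(Z_1/D)\ge NF(g^*)-O(1)\ge-1.5N\delta.$$
The two cases differ by at least $N\delta$, which exceeds any fixed constant when $c_1$ is large. All sizes have $O(\log R)$ bits, and the ranges depend only on $G$. This completes the proof. ∎
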